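# A right-angle limit on the phase advances learned by antisymmetric STDP in linear rate networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring of neurons exposed to a periodic stimulus can learn to respond ahead of it. We ask how much advance is compatible with learning coming to rest. We study slow antisymmetric Spike-Timing-Dependent Plasticity (STDP) with constant weight decay, signed weights and instantaneous rates. For linear neurons there is exactly one equilibrium. It attracts every initial matrix with symmetric part below the identity if and only if its two largest phase advances add up to at most a right angle. Otherwise almost none of these solutions converge. For two harmonics of unequal strength, almost every solution then approaches an explicit weight pattern that travels around the ring against the stimulus. For smooth saturating neurons on a continuous ring, driven by finitely many harmonics and at least two, strong plasticity makes every rotation-symmetric equilibrium linearly unstable.

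---

Vilimelis Aceituno [1] describes a ring trained on a periodic signal by two self-consistency equations, one for the activity and one for the weights. The description assumes that the weights stop changing and that they depend only on phase differences. After linearization each harmonic obeys its own cubic equation, and the asymmetric part of STDP advances its phase. Here we ask whether learning actually reaches this solution.

As a first example, take two harmonics of the same strength $a$. Each is advanced by $\varphi=\arctan\ell$, where $\ell+\ell^3=a$, so it seems that strong plasticity should bring both close to $90^\circ$. Now add a small weight pattern that couples the two harmonics. The correction that STDP applies to it passes through the presynaptic and the postsynaptic activity, and each turns it by $\varphi$. Once $2\varphi>90^\circ$, that is once $a>2$, the correction reinforces the error. This pattern is not a function of phase differences, so the symmetric equations cannot see it. We will show that in the linear model this is the only obstacle to convergence.

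The closest analysis we know is by Galtier and Wainrib [2], who derive averaged equations for plastic linear networks and study their equilibria under weak connectivity. Antisymmetric STDP stores planes as imaginary eigenvalues [3]. For input of a single frequency, Yoon and Kim [4] construct a stationary connectivity and examine its stability numerically. Equilibrium weights for a related model with delays are computed in [5]. Sherf and Shamir [6] found noise-free drift under rhythmic input in a feedforward model and approximated its speed. For the recurrent model of [1] we obtain an exact and global threshold, with no restriction on the coupling strength, and an exact drifting attractor for two harmonics.

## 1 Models

There are $N\ge4$ neurons, and $W_{nm}$ is the weight from $m$ to $n$. The input $u(t)$ is periodic and $C^1$, and $\langle\cdot\rangle$ is the average over a period. The rates and weights obey

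$$x=f(u+Wx),\qquad W'=-W+\beta\,\langle \dot x\,x^{T}\rangle,\qquad \beta>0. \tag{1}$$

The dot is $d/dt$ and the prime is $d/ds$, where $s$ is the slow time of learning. The second equation is the differential Hebbian form of STDP [1, 7]. On a ring, the symmetric equilibria of (1) are the solutions of the self-consistency equations of [1], in their integral form, with $\beta_S=0$ and a constant decay rate. As in the linearized solution of [1], the weights are not rectified.

Until Section 6 we take $f$ linear and absorb its slope into $W$ and $\beta$. Then

$$W'=-W+RAR^{T},\qquad R=(I-W)^{-1},\qquad A=\beta\langle\dot u\,u^{T}\rangle=-A^{T}. \tag{2}$$

Any other antisymmetric STDP window gives the same equation with a different skew matrix $A$.

We call $W$ *admissible* if $(W+W^T)/2<I$. Since $RAR^T$ is skew, the symmetric part of $W$ decays as $e^{-s}$. Along an admissible solution $R$ is therefore bounded, and so is $W$. The solution exists for all $s\ge0$, and its limit set $\Omega$ is a compact set of skew matrices, invariant in both time directions.

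Write the eigenvalues of $A$ as $\pm ia_j$ with $a_1\ge a_2\ge\dots\ge0$, with an extra zero if $N$ is odd. Put

$$h(\lambda)=\lambda+\lambda^3,\qquad \ell_j=h^{-1}(a_j),\qquad \varphi_j=\arctan\ell_j .$$

The main example is the ring $\theta_n=2\pi n/N$, where neuron $n$ receives $\sum_{|k|<N/2}u_ke^{ik(t-\theta_n)}$. With $e_k=N^{-1/2}(e^{-ik\theta_n})_n$ we have $Ae_k=i\beta Nk|u_k|^2e_k$. So each harmonic $k>0$ contributes one strength $a_j=\beta Nk|u_k|^2$.

## 2 Results

**Theorem 1.** *Equation (2) has exactly one equilibrium $W_*$, the skew solution of $W-W^3=A$.*

1. *If $\varphi_1+\varphi_2\le\pi/2$, every admissible solution converges to $W_*$.*
2. *If $\varphi_1+\varphi_2>\pi/2$, then $W_*$ is unstable, and the admissible initial matrices whose solutions converge form a Lebesgue null set.*

*The first case holds exactly when $(a_1a_2)^{3/4}\le\sqrt{a_1}+\sqrt{a_2}$.*

On the ring, $W_*$ is circulant. The network multiplies the harmonic of strength $a_j$ by $(1-i\ell_j)^{-1}=e^{i\varphi_j}\cos\varphi_j$, so $\varphi_j$ is its phase advance. A single sinusoid has $a_2=0$ and is always learned. Any second harmonic, however faint, prevents convergence once $\beta$ is large enough.

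**Theorem 2.** *Suppose that $A$ has rank four, $a_1>a_2$, and $\varphi_1+\varphi_2>\pi/2$. Let $\mu>1$ solve $h(\mu)-h(1/\mu)=a_1-a_2$, and put $\chi=(\mu+1/\mu)^2$. Then (2) has a nonconstant periodic orbit $\Gamma$ of the form*

$$W(s)=e^{-sA/\chi}\,W(0)\,e^{sA/\chi},$$

*on which the nonzero eigenvalues of $W$ are $\pm i\mu$ and $\pm i/\mu$. Every admissible solution approaches $W_*$ or $\Gamma$, and almost every one approaches $\Gamma$.*

*On a ring driven by harmonics $k$ and $l$, the weight pattern on $\Gamma$ moves rigidly around the ring, opposite to the stimulus, with angular speed*

$$\frac{a_1+a_2}{(k+l)\,\chi}.$$

On $\Gamma$ the response matrix $R$ turns two moving planes by $\arctan\mu$ and $\arctan(1/\mu)$. These angles add up to exactly $\pi/2$, however strong the plasticity is.

The last result does not linearize the neurons. It concerns the continuous ring, where $W$ is a Hilbert–Schmidt operator on $L^2$ of the circle and the input is $u(t-\theta)$. A *symmetric equilibrium* is an equilibrium of (1) with activity $\xi(t-\theta)$, where $\xi\in H^1$.

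**Theorem 3.** *Let $f$ be bounded and $C^3$, with positive and bounded derivative. Let $u$ be a trigonometric polynomial with at least two positive frequencies. For all sufficiently large $\beta$, the linearization of (1) at any symmetric equilibrium has an eigenvalue with real part greater than $1/2$.*

## 3 Derivation of the threshold

An equilibrium satisfies $W=RAR^T$, so it is skew. On skew matrices (2) reads

$$W'=RGR^T,\qquad G=A-W+W^3. \tag{3}$$

The condition $G=0$ says $h(-iW)=-iA$. Both matrices are Hermitian and $h$ is an odd increasing bijection, so there is exactly one solution, and it is real. Its eigenvalues are $\pm i\ell_j$.

For a skew $W$, choose an orthonormal basis with $Wv_j=i\eta_jv_j$. The matrices

$$E_{jk}=(v_jv_k^T-v_kv_j^T)/\sqrt2,\qquad j<k,$$

are an orthonormal basis of the complex skew matrices, and

$$RE_{jk}R^T=\frac{E_{jk}}{(1-i\eta_j)(1-i\eta_k)}. \tag{4}$$

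The derivative of $W-W^3$ multiplies $E_{jk}$ by $1+\eta_j^2-\eta_j\eta_k+\eta_k^2>0$. The linearization at $W_*$ therefore has the eigenvalues

$$\nu_{jk}=-\frac{1+\eta_j^2-\eta_j\eta_k+\eta_k^2}{(1-i\eta_j)(1-i\eta_k)}, \tag{5}$$

together with $-1$ from the symmetric part. The sign of $\operatorname{Re}\nu_{jk}$ is that of $\eta_j\eta_k-1$, and the largest such product is $\ell_1\ell_2$. Hence an unstable eigenvalue exists exactly when $\ell_1\ell_2>1$, which means $\varphi_1+\varphi_2>\pi/2$.

In that case the center-stable manifold theorem [8, Theorem III.7] places all points whose forward orbits stay near $W_*$ in a $C^1$ submanifold of positive codimension. A convergent solution must tend to $W_*$, so it lies in this submanifold at some integer time. The preimages of the submanifold under the integer-time maps are null sets. This proves part 2 of Theorem 1.

For the closed form, suppose $\ell_1\ell_2=1$ and put $\sigma=\ell_1+\ell_2$. Then $a_1=\ell_1^2\sigma$ and $a_2=\ell_2^2\sigma$, so

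$$(a_1a_2)^{3/4}=\sigma^{3/2}=\sqrt{a_1}+\sqrt{a_2}.$$

When $(a_1,a_2)$ is scaled up with $a_2>0$, each of the two conditions switches exactly once, so they agree. Both hold when $a_2=0$.

## 4 Solution I: Small Advances and Convergence

To pass from local to global stability, we show that in the long run the two largest rotation rates of $W$ cannot exceed their equilibrium values.

**Lemma 1.** *Let $\Omega$ be a compact invariant set of skew matrices, and let $W\in\Omega$.*

*(a) $\|W\|\le\ell_1$. If $Wv=\pm i\ell_1v$, then $Av=\pm ia_1v$.*

*(b) If $P$ is an orthogonal projection and $\|AP\|\le h(\ell)$ with $0\le\ell\le1$, then $\|WP\|\le\ell$.*

*Proof.* A smooth function has zero derivative along the flow at any point where it is maximal on $\Omega$.

(a) Maximize $\lambda=\operatorname{Im}v^*Wv$ over $W\in\Omega$ and complex unit vectors $v$. At a maximizer $Wv=i\lambda v$, so

$$0=\operatorname{Im}v^*W'v=-\lambda+\frac{\operatorname{Im}v^*Av}{1+\lambda^2}.$$

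Thus $h(\lambda)=\operatorname{Im}v^*Av\le a_1$, and equality forces $Av=ia_1v$. Conjugation gives the other sign.

(b) Maximize $\sigma=|Wv|$ over $W\in\Omega$ and real unit vectors $v$ in the range of $P$. We may assume $\sigma>0$. The matrix $K=RAR^T$ is skew and $K(I+W)=RA$, so $Wv\cdot Kv=Wv\cdot RAv$. Put $y=R^Tv$. Then $R^TWv=v-y$, and $v\cdot Av=0$. At the maximizer,

$$0=Wv\cdot W'v=-\sigma^2-y\cdot Av .$$

From $(I+W)y=v$ we get $y\cdot v=|y|^2=:c$. The component of $y$ orthogonal to $v$ therefore has length $\sqrt{c(1-c)}$, and

$$\sigma^2\le h(\ell)\sqrt{c(1-c)}\le 1 .$$

Also $1=(I-W)v\cdot y\le\sqrt{(1+\sigma^2)c}$, so $c\ge1/(1+\sigma^2)\ge1/2$. This gives $\sqrt{c(1-c)}\le\sigma/(1+\sigma^2)$, and hence $h(\sigma)\le h(\ell)$. ∎

*Proof of part 1 of Theorem 1.* Let $\ell_1\ell_2\le1$, so that $\ell_2\le1$. Apply (b) with $\ell=\ell_2$ to the projection off an invariant plane of $A$ with strength $a_1$. By the min–max principle, the third singular value of each $W$ in the limit set $\Omega$ is at most $\ell_2$. Together with (a), this gives

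$$\eta_j\eta_k\le\ell_1\ell_2\le1\qquad (j\ne k)$$

throughout $\Omega$.

On skew matrices define

$$\Phi(W)=-\tfrac12\operatorname{tr}W^2+\tfrac14\operatorname{tr}W^4+\operatorname{tr}(AW).$$

This function is coercive and has gradient $-G$, so $W_*$ is its only minimizer. Expanding $G=\sum G_{jk}E_{jk}$ and using (3) and (4),

$$\Phi'=-\sum_{j<k}\frac{1-\eta_j\eta_k}{(1+\eta_j^2)(1+\eta_k^2)}\,|G_{jk}|^2 .$$

At a maximizer of $\Phi$ on $\Omega$ this vanishes, so $G_{jk}=0$ whenever $\eta_j\eta_k<1$. If $\eta_j\eta_k=1$, one of the two factors, say $\eta_j$, has modulus $\ell_1$. Then Lemma 1(a) gives $Gv_j=0$, and again $G_{jk}=0$. So the maximizer is $W_*$. Since $W_*$ is the only global minimizer, $\Omega=\{W_*\}$. ∎

Away from the threshold, the dichotomy survives small changes of the rule. Fix $M>4\|A\|_F$, and consider the compact set on which the symmetric part has Frobenius norm at most $1/2$ and the skew part at most $M$. There $\|R\|\le2$, so the vector field points strictly inward. By (5) its only zero is nondegenerate, so any $C^1$-close field also has exactly one zero in this set. Below the threshold $W_*$ is a hyperbolic sink that attracts the set uniformly, and above it $W_*$ has an unstable eigenvalue. Both properties persist. This covers, on that set, a sufficiently small symmetric term $\beta_S\langle xx^T\rangle$ as in [1].

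## 5 Solution II: Two Harmonics and Drift

We now prove Theorem 2. Lemma 1(b) with $\ell=0$ shows that every $W\in\Omega$ vanishes on $\ker A$. We may therefore work on the range of $A$, which we identify with the quaternions.

### Coordinates

Each skew matrix is uniquely $W=\mathsf L_p+\mathsf R_q$, the sum of left and right multiplication by imaginary quaternions $p,q\in\mathbb R^3$. Write $p=r\hat p$ and $q=\rho\hat q$ with unit vectors $\hat p,\hat q$, allowing $r$ and $\rho$ to have either sign. Then $W$ rotates two orthogonal planes at the rates $\lambda_{1}=r+\rho$ and $\lambda_2=r-\rho$.

We choose the identification so that $A=\mathsf L_{\mathbf a}+\mathsf R_{\mathbf b}$ with

$$|\mathbf a|=\alpha:=\frac{a_1+a_2}2,\qquad |\mathbf b|=\frac c2,\qquad c:=a_1-a_2 .$$

Put

$$\Pi=\lambda_1\lambda_2=|p|^2-|q|^2,\qquad D=(1+\lambda_1^2)(1+\lambda_2^2),\qquad g=\mathbf a\cdot p-\mathbf b\cdot q .$$

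Then (2) becomes

$$p'=-p+\frac{(1-\Pi)\mathbf a+2p\times\mathbf a+2gp}{D},\qquad 
q'=-q+\frac{(1+\Pi)\mathbf b+2\mathbf b\times q-2gq}{D}. \tag{6}$$

To check (6), use linearity in $A$. If $\mathbf a\perp p$, then $\mathsf L_{\mathbf a}$ anticommutes with $\mathsf L_p$ and commutes with $\mathsf R_q$, so

$$R\,\mathsf L_{\mathbf a}R^T=(1-\Pi-2\mathsf L_p)^{-1}\mathsf L_{\mathbf a}=(1-\Pi+2\mathsf L_p)\mathsf L_{\mathbf a}/D .$$

The case $\mathbf b\perp q$ is analogous. The parallel components $y=\mathbf a\cdot\hat p$ and $z=\mathbf b\cdot\hat q$ rotate the two planes of $W$ at the rates $y+z$ and $y-z$. The map $A\mapsto RAR^T$ divides these by $1+\lambda_1^2$ and $1+\lambda_2^2$. This gives the remaining terms of (6), and also

$$(1+\lambda_1^2)\lambda_1'=y+z-h(\lambda_1),\qquad (1+\lambda_2^2)\lambda_2'=y-z-h(\lambda_2). \tag{7}$$

### Reduction of the limit set

Every orbit in $\Omega$ is bounded for all negative times. Let $p_\perp$ and $q_\perp$ be the components orthogonal to $\mathbf a$ and $\mathbf b$. By (6),

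$$|p_\perp|'=(-1+2g/D)\,|p_\perp|,\qquad |q_\perp|'=(-1-2g/D)\,|q_\perp| .$$

Their product is proportional to $e^{-2s}$, so on each orbit in $\Omega$ one of them vanishes identically.

Suppose $q_\perp\ne0$. Then we can take $\hat p=\mathbf a/\alpha$ and $\rho=|q|$, so that $y-z\ge a_2>0$. By (7), a value $\lambda_2\le0$ would make the orbit unbounded backward in time. Hence $r>\rho$ and $g>0$. But then $|q_\perp|$ is unbounded backward in time, a contradiction.

Thus $q_\perp=0$ on $\Omega$, and we take $\hat q=\mathbf b/|\mathbf b|$, so that $z=c/2$. Define

$$d=\lambda_1-\lambda_2+\tfrac13(\lambda_1^3-\lambda_2^3)=2\rho\,(1+r^2+\rho^2/3),\qquad C=h(\lambda_1)-h(\lambda_2).$$

Both have the sign of $\rho$. Equation (7) gives $d'=c-C$, and this extends to $p=0$ by continuity. Backward boundedness then forces $\rho>0$ on $\Omega$.

If also $p_\perp=0$, then (7) reads $(1+\lambda_i^2)\lambda_i'=a_i-h(\lambda_i)$. Its only solution bounded for all times is $\lambda_i=\ell_i$, which is $W_*$. On $\Omega\setminus\{W_*\}$ we may therefore take $r=|p|>0$. There $\lambda_1>|\lambda_2|$ and $|y|<\alpha$, and (6) gives

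$$y'=\frac{(\alpha^2-y^2)(1-\Pi)}{rD}. \tag{8}$$

### The cycle

Put $H_1=h(\mu)$, $H_2=h(1/\mu)$ and $y_0=(H_1+H_2)/2$. Then $H_1-H_2=c$, and $a_i-H_i=\alpha-y_0$ for both $i$. Since $\ell_1\ell_2>1$, it follows that $0<y_0<\alpha$.

The point $(\lambda_1,\lambda_2,y)=(\mu,1/\mu,y_0)$ is a rest point of (7) and (8). It corresponds to a circle $\Gamma$ of matrices, on which $q$ is fixed, $p_\perp\neq0$ and $D=\chi$. There (6) reduces to $p'=2p\times\mathbf a/\chi$, that is, $W'=(WA-AW)/\chi$. This is the stated orbit, and its angular frequency is $\omega=(a_1+a_2)/\chi$.

On the ring, the constant part of this orbit is a combination of the two planar components of $A$, so it is circulant. The part of frequency $\omega$ is the real part of a multiple of

$$e^{-i\omega s}\,(e_ke_l^T-e_le_k^T).$$

Hence $W_{nm}(s)$ is a fixed function of $\theta_n+\omega s/(k+l)$ and $\theta_m+\omega s/(k+l)$. The pattern moves toward decreasing $\theta$, while the stimulus moves toward increasing $\theta$.

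### Attraction

We use a Lyapunov function of the logarithmic kind familiar from predator–prey systems:

$$V=\int_{y_0}^{y}\frac{\zeta-y_0}{\alpha^2-\zeta^2}\,d\zeta-\log(\lambda_1^2-\lambda_2^2)+\frac{2d}{c}.$$

Let $\gamma_i=\lambda_i/(1+\lambda_i^2)$. Equation (7) gives $\lambda_i\lambda_i'=\gamma_i(y-y_0+H_i)-\lambda_i^2$, and we have $\gamma_1-\gamma_2=(\lambda_1-\lambda_2)(1-\Pi)/D$. Using (8), the terms of $V'$ containing $y-y_0$ cancel, leaving

$$V'=-2F,\qquad F=\frac Cc+\frac{\gamma_1H_1-\gamma_2H_2}{\lambda_1^2-\lambda_2^2}-2 .$$

**Lemma 2.** *If $\lambda_1>|\lambda_2|$, then $F\ge0$, with equality only at $(\mu,1/\mu)$.*

*Proof.* Put $\kappa=C/c>0$ and $\sigma=\lambda_1+\lambda_2$. There is one number $B$ such that $h(\lambda_i)=\kappa H_i+B$ for both $i$. Substituting $\kappa H_i=h(\lambda_i)-B$ and $\gamma_ih(\lambda_i)=\lambda_i^2$ gives

$$\kappa F=(1-\kappa)^2+TB,\qquad T=\frac{\Pi-1}{\sigma D}.$$

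If $TB\ge0$, then $F\ge0$, and equality requires $\kappa=1$ and $TB=0$. For $\kappa=1$ the sign of $\Pi-1$ is that of $B$, so equality requires $B=0$, as claimed. It remains to show that $|TB|<(1-\kappa)^2$ when $TB<0$.

*Case $B<0$ and $\Pi>1$.* Here $\tau=\kappa-1>0$, since otherwise $\lambda_1<\mu$ and $\lambda_2<1/\mu$. The differences

$$\Delta_i=h(\lambda_i)-H_i=\tau H_i-|B|$$

satisfy $\Delta_1>\Delta_2$, and at least one is positive. So $\lambda_1>\mu$, and $\sigma>\lambda_1+1/\lambda_1>\sqrt\chi$. Also $D\ge\sigma^2$.

Apply the mean value theorem for $h$ to the two terms of

$$\Pi-1=(\lambda_1-\mu)/\mu+\lambda_1(\lambda_2-1/\mu).$$

This gives $T=t_1\Delta_1+t_2\Delta_2$ with $0<t_1\le1/(\mu^3\sigma D)$ and $0<t_2\le1/D$. Since $H_1=\mu^2\sqrt\chi$ and $H_2=\mu^{-2}\sqrt\chi$, we have $t_iH_i^2\le1$ for both $i$. Therefore

$$|TB|=\sum_i t_i\,|B|\,(\tau H_i-|B|)\le\frac{\tau^2}{4}\sum_i t_iH_i^2\le\frac{\tau^2}{2}.$$

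*Case $B>0$ and $\Pi<1$.* Here $\lambda_2>0$, and $\tau=1-\kappa>0$, since otherwise $\Pi>1$. From $\kappa h(\lambda)\ge h(\kappa\lambda)$ for $\lambda>0$ we get $\lambda_1>\kappa\mu$ and $\lambda_2>\kappa/\mu$. Note that $\sigma D>2\lambda_2(1+2\lambda_2^2)$.

If $\lambda_2\le1/\mu$, then $1-\Pi<1-\kappa^2<2\tau$ and $B\le\tau h(\lambda_2)$, so $|TB|<\tau^2$.

If $\lambda_2>1/\mu$, then $1-\Pi<\tau$. Moreover $\kappa\mu\lambda_2<\Pi<1$, so $H_2>h(\kappa\lambda_2)$ and

$$B<\lambda_2(1-\kappa^2)+\lambda_2^3(1-\kappa^4)\le2\tau\lambda_2(1+2\lambda_2^2).$$

Again $|TB|<\tau^2$. ∎

If $W_*\in\Omega$, then $y\to\alpha$ and $V\to+\infty$ as $W\to W_*$. So $U=e^{-V}$, with $U(W_*)=0$, is continuous on $\Omega$. By Lemma 2 it is nondecreasing along orbits. If it is constant on a time interval, then $(\lambda_1,\lambda_2)=(\mu,1/\mu)$ there, and (7) gives $y=y_0$. Thus $U$ increases strictly off $\{W_*\}\cup\Gamma$, and it takes two distinct values on these two sets.

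We finish with a standard result [9, Corollary 5.6 and Proposition 6.4]. Let $\Omega$ be the limit set of a precompact orbit. Suppose a continuous function on $\Omega$ is constant along orbits in a compact invariant subset, takes finitely many values there, and increases strictly along all other orbits. Then $\Omega$ equals that subset and the function is constant.

Hence $\Omega=\{W_*\}$ or $\Omega=\Gamma$. By Theorem 1, the first alternative occurs only for a null set of initial matrices. This proves Theorem 2. ∎

## 6 Solution III: Saturation and Strong Plasticity

The idea behind Theorem 3 is that strong plasticity makes the oscillation of the rates small, so that (5) reappears. Rescale so that $f$ has slope one at the mean input $u_0$, and put $\varepsilon=\beta^{-1/3}$. All estimates below are uniform over symmetric equilibria as $\varepsilon\to0$.

### Size of the equilibrium

Let $v$ be the profile of the total input. In Fourier coefficients the equilibrium equations are

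$$\xi=f(v),\qquad v_k=u_k+i\eta_k\xi_k,\qquad \eta_k=\beta k|\xi_k|^2 ,$$

and $We^{-ik\theta}=i\eta_ke^{-ik\theta}$. The multiplier $i\eta_k$ is skew, which gives

$$\langle\dot v\,\dot\xi\rangle=\langle\dot u\,\dot\xi\rangle,\qquad 
\big\langle(v-u_0)(\xi-f(u_0))\big\rangle=\big\langle(u-u_0)(\xi-f(u_0))\big\rangle .$$

The first identity bounds $\|\dot\xi\|_2$, because the slope of $f$ is positive and bounded. The second bounds $\|v\|_1$, because $f$ is bounded and strictly increasing. Therefore $\beta|k||\xi_k|^3=|v_k-u_k|=O(1)$, and $\xi_k=O(\varepsilon)$ for $k\ne0$.

With the bound on $\dot\xi$, this shows that $\xi-\xi_0\to0$ uniformly. Since $v$ has mean $u_0$, the profile $\xi$ takes the value $f(u_0)$. So $\xi\to f(u_0)$ and $v\to u_0$ uniformly.

Let $\Lambda$ be the set of nonzero frequencies of $u$. Split $\xi=\xi_0+\xi_S+\xi_P$ into its mean, its part with frequencies in $\Lambda$, and the rest. Let $1+m$ be the reciprocal of the slope of $f$ at $v$. Then $\|m\|_\infty\to0$ and $\|m\|_\infty=O(\|\dot\xi\|_2)$.

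From $\langle\dot v\,\dot\xi_P\rangle=0$ and $\dot v=(1+m)\dot\xi$ we obtain $\|\dot\xi_P\|_2\le\|m\|_\infty\|\dot\xi\|_2$. Since $\Lambda$ is finite, it follows that

$$\|\dot\xi\|_2=O(\varepsilon),\qquad \|m\|_\infty=O(\varepsilon),\qquad \|\dot\xi_P\|_2=O(\varepsilon^2).$$

Consequently $\eta_k=O(\varepsilon)$ uniformly off $\Lambda$. On $\Lambda$,

$$\eta_k^3=\beta k|v_k-u_k|^2\sim\beta k|u_k|^2 .$$

By Taylor's formula, $m$ has frequencies in $\Lambda\cup\{0\}$ up to a uniform error $O(\varepsilon^2)$.

### The linearization

A skew perturbation $\delta$ of the weights changes the activity, to first order, by the solution of

$$y=R\,\delta x-R\,m\,y ,$$

where $m$ acts by multiplication with $m(t-\theta)$. After an integration by parts, the linearized rule is $\delta'=-\delta+\mathcal K\delta$, with

$$\mathcal K\delta=\beta\langle\dot x\,y^T-y\,\dot x^T\rangle .$$

Let $S$ project onto the spatial frequencies in $\Lambda$, and let $P=I-S$. Then $\|R\|\le1$, $SR=O(\varepsilon)$ and $PR=P+O(\varepsilon)$. Write $x=x_0+x_S+x_P$ according to the splitting of $\xi$. We split $\delta$ into its $SS$ block, its mixed block and its $PP$ block. For $\delta$ of norm one in a single block, the equation for $y$ gives:

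| block of $\delta$ | $Sy$ | $Py$ |
|---|---|---|
| $SS$ | $R\delta x_S+O(\varepsilon^4)$ | $O(\varepsilon^3)$ |
| mixed | $R\delta x_0+O(\varepsilon^3)$ | $\delta x_S+O(\varepsilon^2)$ |
| $PP$ | $O(\varepsilon^2)$ | $R\delta x_0-RmR\delta x_0+O(\varepsilon^2)$ |

Terms constant in $t$ average to zero against $\dot x$. Terms with temporal frequencies in $\Lambda$ average to zero against $\dot x_P$. Since $\beta\dot x_S=O(\varepsilon^{-2})$ and $\beta\dot x_P=O(\varepsilon^{-1})$, the operator has the block form

$$\mathcal K=\begin{pmatrix}\mathcal K_0+O(\varepsilon^2)&O(\varepsilon)&O(1)\\ O(\varepsilon)&\mathcal J+O(1)&O(\varepsilon^{-1})\\ O(\varepsilon^2)&O(\varepsilon)&O(\varepsilon)\end{pmatrix}.$$

Here $\mathcal J\delta=\delta WS-WS\delta$, whose inverse on the mixed block is $O(\varepsilon)$. The operator $\mathcal K_0\delta=R\delta W-W\delta R^T$ acts on the finite-dimensional $SS$ block. It is diagonal in the basis $E_{jk}$, with eigenvalues

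$$1+\nu_{jk}=\frac{-i\eta_k}{1-i\eta_j}+\frac{-i\eta_j}{1-i\eta_k}=\frac{\eta_k}{\eta_j}+\frac{\eta_j}{\eta_k}+O(\varepsilon).$$

So $\mathcal K_0$ converges. Taking $j$ and $k$ to be two positive frequencies of $u$ shows that its limit has an eigenvalue $z_\infty\ge2$.

Now consider $\mathcal K\delta=z\delta$ for $|z-z_\infty|<1/2$, and call the three blocks $\delta_1,\delta_2,\delta_3$. The second row determines $\delta_2=O(\varepsilon^2)\delta_1+O(1)\delta_3$. The third row then determines $\delta_3=O(\varepsilon^2)\delta_1$. The first row becomes

$$\big(\mathcal K_0-z+O(\varepsilon^2)\big)\,\delta_1=0,$$

with a finite matrix that is analytic in $z$. By Hurwitz's theorem its determinant vanishes somewhere in the disc once $\varepsilon$ is small. Then $z-1$ is an eigenvalue of the linearization, with real part greater than $1/2$. This proves Theorem 3. ∎

## 7 Discussion

In the linearized self-consistency equations the harmonics are independent, but during learning the two strongest share a budget of one right angle. Within that budget the circulant form need not be assumed, because every admissible initial matrix acquires it. Beyond the budget the equations still have a unique solution, which learning almost never reaches.

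The drift of Theorem 2 needs no noise, and it preserves the geometry of the population response. Rotating the ring is equivalent to shifting the stimulus in time. The closed curve traced by $x(t)$ at any stage of the drift is therefore an orthogonal image of the initial curve, even though the tuning of individual neurons keeps changing.

Our results concern the averaged rate equation with constant decay. They do not cover spiking neurons, rate-dependent decay or rectified weights. The sign of the weights matters: an admissible circulant matrix with nonnegative entries has all its eigenvalues inside the unit disc, whereas the instability requires $\ell_1>1$. The weights should thus be read as excitation minus inhibition.

Two questions remain open. With three or more harmonics beyond the threshold, Theorem 1 excludes convergence for almost every start but does not identify the attractor. For saturating neurons, Theorem 3 gives the instability but neither its exact onset nor the state that replaces the equilibrium.
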